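\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\textup{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{How Much of a Spurious Feature Is Memorized:\\
Exact and Universal Limits for Random and NTK Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

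\begin{abstract}
An interpolating model can reveal the label of a training sample when it is shown only an irrelevant part of that sample. Bombari and Mondelli traced this effect to the \emph{feature alignment} between the sample and its spurious copy. With $N=o(d^2)$ samples in dimension $d$, they bounded the alignment between two constants for random features (RF), and gave a formula for neural tangent kernel (NTK) features. We determine the alignment of both models exactly, for every sample size polynomial in $d$. We assume only Lipschitz concentration of the normalized data, and the limit depends on their law only through second moments. For RF, the limit is the same for all widths $k\ge(1+c)N$. For NTK, it is the same for all widths above a polylogarithmic level with $N=o(kd)$. A separate formula for narrow networks, valid up to the interpolation threshold, shows that the condition $N=o(kd)$ is sharp. Our results also show that the earlier NTK formula needs a correction when $N$ is proportional to $d$, and they supply it.
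\end{abstract}

\section{Introduction}

A network trained to zero error also fits the parts of its inputs that say nothing about the label, such as the background of an image \cite{yang}. Those parts can later be used to extract information about the training set \cite{leino}. Bombari and Mondelli \cite{BM} made this quantitative for regression on a fixed feature map. Write a training sample as $z=[x,y]$, with core feature $x$ and spurious feature $y$, and let $z^s$ be obtained by resampling $x$. They showed that training on $z$ shifts the prediction at $z^s$ by the product of two terms:
\begin{enumerate}
\item the error made on $z$ by the model trained without $z$;
\item the \emph{feature alignment} $\cF(z^s,z)$, which does not depend on the labels, see \eqref{eq:align}.
\end{enumerate}
The first term is governed by the test error, which has been studied extensively. The main theorems of \cite{BM} concern the second. For random features with $k$ neurons, they show that $\cF$ concentrates on an unidentified number between an explicit lower bound and $1$, provided that $N\log^3N=o(k)$, $\sqrt d\log d=o(k)$ and $k\log^4k=o(d^2)$. For NTK features, they state a formula when $N>d$, $N\log^8N=o(kd)$ and $k=\cO(d)$. Both results are confined to $N=o(d^2)$, and we know of no later improvement of either.

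This paper computes the alignment at every polynomial sample size. Our contributions are the following.
\begin{itemize}
\item For RF, we give a deterministic formula for the alignment (Theorem \ref{thm:rf}). It holds for every $k\ge(1+c)N$, while interpolation requires $k\ge N$, and it does not depend on $k$.
\item For NTK, the same formula holds with other coefficients when $N=o(kd)$ (Theorem \ref{thm:ntk}). There is no upper bound on $k$, and ReLU is covered. For $k=o(d)$, we also find the alignment when $N$ is proportional to $kd$ (Theorem \ref{thm:narrow}).
\item The formulas are universal. Our data assumption is weaker than that of \cite{BM}, and it allows dependence between $x$ and $y$. Still, only $\E[zz^\top]$ and $\E[z(z^s)^\top]$ enter the limit.
\end{itemize}
The answer is simplest between consecutive powers of $d$. Let $\alpha$ be the fraction of spurious coordinates, and let $\mu_l$ be the Hermite coefficients of the activation. If $d^{m-1}\ll N\ll d^m$, then
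\[
\cF_{\rm RF}(z^s,z)=\frac{\sum_{l\ge m}\mu_l^2\alpha^l}{\sum_{l\ge m}\mu_l^2}+o(1).
\]
Each additional power of $d$ in the sample size removes one Hermite degree from the memorization. Theorem \ref{thm:rf} also describes the transitions $N=\Theta(d^m)$.

\section{Related work}

\paragraph{Spurious features.}
The setting, the feature alignment and the identity \eqref{eq:stab} are due to \cite{BM}. The later paper \cite{BM2} studies features that are correlated with the label in the population. It evaluates the model on fresh samples and does not compute the alignment.

\paragraph{Random features and neural tangent kernel.}
For data on the sphere, the test error is known to decrease in steps at the powers of $d$ \cite{GMMM}. The transitions are computed in \cite{xiao} for kernels, and in \cite{HLM} for RF with a positive ridge. The NTK model with $kd\gg N$ up to logarithms is treated in \cite{MZ}. General covariances are considered in \cite{PWZ} for $N=\Theta(d^2)$, assuming independent whitened coordinates with eight Gaussian moments. These works concern spectra and in-distribution errors. We need a correlated pair of inputs, zero ridge, and data with neither symmetry nor independent coordinates.

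\paragraph{Deterministic equivalents and concentration.}
Approximating a random projector by a resolvent of the covariance is the idea of \cite{DLLM}, where it is proved for sub-Gaussian sketches. The martingale that trades the population covariance for samples, one at a time, comes from \cite{CM}. Treating samples and neurons in two successive stages follows \cite{DLM}. These results assume concentration of the \emph{whitened} features. We work with quadratic forms in the unwhitened features, and control them through Lipschitz concentration as in \cite{LLC}. Our cumulant bound uses the classical Appell polynomials \cite{ansh}, whose connection with Poincar\'e inequalities is exploited in \cite{BK}. Related bounds for polynomials are known under a Poincar\'e inequality \cite{GS} and, in degree two, under concentration alone \cite{adam}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\opnorm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ for the operator, Frobenius and trace norms, and $\otimes$ for the Kronecker product. All limits are taken as $N\to\infty$. The dimension $d$, the width $k$ and the law of the data may depend on $N$. The activation and the constants in the assumptions are fixed. The letters $c,C$ denote positive constants.

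\paragraph{Setting.}
We fit the model $f(z,\theta)=\varphi(z)^\top\theta$, with $\varphi:\R^d\to\R^p$, to inputs $z_1,\dots,z_N$ and labels $g\in\R^N$. Let $\Phi$ have rows $\varphi(z_i)$, and let $K=\Phi\Phi^\top$. When $K$ is invertible, the interpolator closest to an initialization $\theta_0$ is $\theta^*=\theta_0+\Phi^\top K^{-1}(g-\Phi\theta_0)$. We write $\theta^*_{-i}$ for the interpolator obtained without the $i$-th sample.

\paragraph{Stability.}
Let $P^\perp_{-i}$ be the projector on the orthogonal complement of $\{\varphi(z_j):j\ne i\}$. The feature alignment is
\begin{equation}\label{eq:align}
\cF(z,z_i)=\frac{\varphi(z)^\top P_{-i}^\perp\varphi(z_i)}{\varphi(z_i)^\top P_{-i}^\perp\varphi(z_i)} .
\end{equation}
It is unchanged by rescaling $\varphi$. Lemma 4.1 of \cite{BM} states that, if $K$ is invertible, then for all $z$
\begin{equation}\label{eq:stab}
f(z,\theta^*)-f(z,\theta^*_{-i})=\cF(z,z_i)\left(g_i-f(z_i,\theta^*_{-i})\right).
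\end{equation}

\paragraph{Memorization of spurious features.}
Each sample $z_i$ comes with a query $z_i^s$. The pairs $(z_i,z_i^s)$ are i.i.d.\ copies of a pair $(z,z^s)$ whose two components have the same law $\mathcal P_Z$. We set
\begin{equation}
\Sigma=\E[zz^\top],\qquad \Gamma=\E[z(z^s)^\top],\qquad \alpha=\tr\Gamma/d .
\end{equation}
In the \emph{two-block model} of \cite{BM}, $z=[x,y]$ and $z^s=[x',y]$. Here $x,x'\in\R^{d_x}$ and $y\in\R^{d_y}$ are independent and centered, with norms $\sqrt{d_x}$ and $\sqrt{d_y}$, and $x'$ is a copy of $x$. Then $\Sigma=\diag(\Sigma_x,\Sigma_y)$, $\Gamma=\diag(0,\Sigma_y)$ and $\alpha=d_y/d$.

\section{Feature alignment and second moments}\label{sec:general}

We first remove the training set from \eqref{eq:align}. For a fixed feature map, let
\begin{equation}\label{eq:HB}
H=\E[\varphi(z)\varphi(z)^\top],\qquad B=\tfrac12\E[\varphi(z)\varphi(z^s)^\top+\varphi(z^s)\varphi(z)^\top].
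\end{equation}
The second moment matrix of $\varphi(z)\pm\varphi(z^s)$ is $2(H\pm B)$, so $-H\preceq B\preceq H$. Given the other samples, the numerator and denominator of $\cF(z_i^s,z_i)$ have means $\tr[BP^\perp_{-i}]$ and $\tr[HP^\perp_{-i}]$. The following lemma computes such traces.

\begin{lemma}\label{lem:proj}
For every $R\ge1$ and $\eps>0$ there are $\eta>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $p$. Let $\xi,\xi_1,\dots,\xi_n\in\R^p$ be i.i.d., with $H=\E[\xi\xi^\top]$ and $\tr H\le R$. Let $0<t\le Rn$, and assume that
\begin{equation}\label{eq:hyp}
\sup_{0\preceq A\preceq I}\E\left|\xi^\top A\xi-\tr[AH]\right|\le\eta,\qquad \left|t\tr[H(I+tH)^{-1}]-n\right|\le\eta n .
\end{equation}
Let $Q_n$ be the projector on the orthogonal complement of $\xi_1,\dots,\xi_n$. Then, for each deterministic symmetric $B$ with $-H\preceq B\preceq H$,
\[
\left|\tr[BQ_n]-\tr[B(I+tH)^{-1}]\right|\le\eps
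\]
with probability at least $1-e^{-\sqrt n}$.
\end{lemma}

The proof is in Appendix \ref{app:proj}. It uses no bound on the smallest eigenvalue of $K$, and this is why we can approach the interpolation threshold. For our two models, the lemma reduces the alignment to
\begin{equation}\label{eq:ratio}
\frac{\tr[B(I+tH)^{-1}]}{\tr[H(I+tH)^{-1}]},\qquad\text{where}\quad t\tr[H(I+tH)^{-1}]=N(1+o(1)).
\end{equation}
The next two sections evaluate this ratio.

\section{Main result for random features}\label{sec:rf}

Let $W\in\R^{k\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of the data. The RF model has $p=k$ parameters and feature map
\begin{equation}
\varphi_{\rm RF}(z)=k^{-1/2}\phi(Wz).
\end{equation}
Let $\mu_l$ be the coefficients of $\phi$ in the orthonormal Hermite basis.

\begin{assumption}[Data distribution]\label{ass:data}
The vectors $z$ and $z^s$ have the same law, $\norm{z}_2=\sqrt d$ and $\E z=0$. The vector $X=(z,z^s)\in\R^{2d}$ is Lipschitz concentrated: for every $1$-Lipschitz function $h$ and every $u>0$, we have $\PP(|h(X)-\E h(X)|>u)\le2e^{-cu^2}$.
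\end{assumption}

In \cite{BM}, the data follow the two-block model with Lipschitz concentrated blocks. This is a special case, because concatenating a bounded number of independent Lipschitz concentrated vectors preserves the property \cite[Lemmas C.1 and C.2]{BM}. We may also take $z=\mathcal G(x,y)$ and $z^s=\mathcal G(x',y)$, for any $\cO(1)$-Lipschitz map $\mathcal G$ with centered and normalized output. Core and spurious information can then be mixed in every coordinate.

\begin{assumption}[Polynomial sample size]\label{ass:size}
For a fixed integer $\ell\ge1$, $d^{\ell-1}=o(N)$ and $N=o(d^{\ell+1})$.
\end{assumption}

The ranges for different $\ell$ overlap, and together they cover every polynomial scaling. The theorems of \cite{BM} fall within the case $\ell=1$.

\begin{assumption}[Over-parameterization and activation function]\label{ass:rf}
We have $k\ge(1+c)N$ for some fixed $c>0$. The function $\phi$ is measurable, $|\phi(u)|\le L(1+|u|)^q$ for fixed $L,q\ge0$, and $\mu_l\neq0$ for some $l>\ell$.
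\end{assumption}

A non-affine Lipschitz function is not a polynomial, so it is allowed for every $\ell$.

We now define the limit. Let $a=(a_l)_{l\ge0}$ be non-negative and summable, with $\sum_{l>\ell}a_l>0$. For $M\in\{\Sigma,\Gamma\}$ and $s>0$, set
\begin{equation}\label{eq:E}
\cE_a(M,s)=\frac{a_\ell}{d^\ell}\tr\left[M^{\otimes\ell}\Big(I+\frac{\ell!\,a_\ell\,s}{d^\ell}\,\Sigma^{\otimes\ell}\Big)^{-1}\right]+\sum_{l>\ell}a_l\Big(\frac{\tr M}{d}\Big)^l .
\end{equation}
The function $s\,\cE_a(\Sigma,s)$ increases strictly and continuously from $0$ to $\infty$. We define $s_*$ and $\gamma(a)$ by
\begin{equation}\label{eq:gamma}
s_*\,\cE_a(\Sigma,s_*)=N,\qquad \gamma(a)=\frac{\cE_a(\Gamma,s_*)}{\cE_a(\Sigma,s_*)} .
\end{equation}
Since $\sum_{l>\ell}a_l\le\cE_a(\Sigma,s)\le\sum_{l\ge\ell}a_l$, we have $s_*=\Theta(N)$.

\begin{theorem}\label{thm:rf}
Under Assumptions \ref{ass:data}, \ref{ass:size} and \ref{ass:rf}, let $\gamma_{\rm RF}=\gamma(a)$ with $a_l=\mu_l^2$. For large $N$, with probability at least $1-\exp(-\log^2N)$, the matrix $K$ is invertible and
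\begin{equation}
\max_{1\le i\le N}\left|\cF_{\rm RF}(z_i^s,z_i)-\gamma_{\rm RF}\right|=o(1).
\end{equation}
\end{theorem}

By \eqref{eq:stab}, for all samples and all label vectors at once, training on $z_i$ moves the prediction at $z_i^s$ by $\gamma_{\rm RF}+o(1)$ times the leave-one-out residual. We record three consequences of the formula.

\emph{Between the powers of $d$.} If $N=o(d^\ell)$, the inverse in \eqref{eq:E} tends to the identity. If $N=\omega(d^\ell)$, the first term of \eqref{eq:E} is at most $d^\ell/s_*=o(1)$ in absolute value. Hence, for $m\in\{\ell,\ell+1\}$,
\begin{equation}\label{eq:stairs}
d^{m-1}\ll N\ll d^m\quad\Longrightarrow\quad\gamma(a)=\frac{\sum_{l\ge m}a_l\alpha^l}{\sum_{l\ge m}a_l}+o(1),
\end{equation}
whatever the covariance. Theorem 1 of \cite{BM} gives the lower bound $\sum_{l\ge2}\mu_l^2\alpha^l/\sum_{l\ge1}\mu_l^2$, which has the numerator of the case $m=2$ and the denominator of the case $m=1$. For ReLU and $d\ll N\ll d^2$, the true value is larger by the factor $2(\pi-1)/(\pi-2)$, about $3.75$.

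\emph{At the transitions.} If $\Sigma=I$ and $b=\sum_{l>\ell}a_l$, then
\begin{equation}\label{eq:iso}
\gamma(a)=\frac{r a_\ell\alpha^\ell+\sum_{l>\ell}a_l\alpha^l}{ra_\ell+b},\qquad\text{where}\quad(1-r)(ra_\ell+b)=ra_\ell\frac{\ell!\,N}{d^\ell},\quad r\in(0,1].
\end{equation}

\emph{More data can raise the alignment.} Take the two-block model with fixed $\alpha\in(0,1)$ and $a_1>0$. Let $y$ be uniform on its sphere, let $x$ be uniform on a sphere in a subspace of dimension $\delta^2d_x$, and let $N=\delta d$. Letting $d\to\infty$ and then $\delta\to0$ in \eqref{eq:gamma} gives $\sum_{l\ge1}a_l\alpha^l/(a_1\alpha+\sum_{l\ge2}a_l)$. This exceeds the value \eqref{eq:stairs} for $N=o(d)$.

\paragraph{Proof sketch.} The full proof is in Appendices \ref{app:useful} and \ref{app:rf}.

\emph{\underline{Step 1: Removing the samples.}} After a small $L^2$ change of the activation, $\varphi$ has Lipschitz constant $\cO(d^{-1/2}+k^{-1/2})$. This gives the first condition in \eqref{eq:hyp}, and it reduces the alignment to \eqref{eq:ratio} (Lemma \ref{lem:reduce}).

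\emph{\underline{Step 2: Removing the neurons.}} We replace the neurons by their expectation, one at a time. Both traces in \eqref{eq:ratio} turn out to equal their infinite-width values times $1-N/k$, and this factor cancels (Lemma \ref{lem:width}).

\emph{\underline{Step 3: Removing the data distribution.}} Lipschitz concentration forces each cumulant tensor of $(z,z^s)$ to have squared Frobenius norm $\cO(d)$ (Lemma \ref{lem:cum}). In trace norm, the moments of the tensors $z^{\otimes l}$ are then given by pairings alone (Lemma \ref{lem:mom}). The traces in \eqref{eq:ratio} are Lipschitz in that norm, uniformly in $t$, and \eqref{eq:E} follows (Lemma \ref{lem:inf}).

\section{Main result for NTK features}\label{sec:ntk}

Linearizing the network $\sum_{j\le k}\phi(w_j^\top z)$ in its weights gives $p=kd$ parameters and, after rescaling, the feature map
\begin{equation}
\varphi_{\rm NTK}(z)=(kd)^{-1/2}\,z\otimes\phi'(Wz).
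\end{equation}
Let $\mu'_l$ be the Hermite coefficients of $\phi'$.

\begin{assumption}[Activation function and width]\label{ass:ntk}
The function $\phi'$ is measurable, $|\phi'(u)|\le L(1+|u|)^q$ for fixed $L,q\ge0$, and $\mu'_l\ne0$ for some $l\ge\ell$. Moreover, $\log^{4q+2}N=o(k)$.
\end{assumption}

ReLU is allowed for every $\ell$, with $q=0$. Theorem 2 of \cite{BM} assumes that $\phi'$ is Lipschitz. Its probability bound is informative only if $\log^2k=\Omega(\log N)$, which implies our condition on $k$.

\begin{theorem}\label{thm:ntk}
Under Assumptions \ref{ass:data}, \ref{ass:size} and \ref{ass:ntk}, suppose that $N=o(kd)$. Let $\gamma_{\rm NTK}=\gamma(a)$ with $a_0=0$ and $a_l=(\mu'_{l-1})^2$ for $l\ge1$. For large $N$, with probability at least $1-\exp(-\log^2N)$, the matrix $K$ is invertible and
\begin{equation}
\max_{1\le i\le N}\left|\cF_{\rm NTK}(z_i^s,z_i)-\gamma_{\rm NTK}\right|=o(1).
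\end{equation}
\end{theorem}

Write $\beta(\rho)=\sum_{l\ge1}(\mu'_l)^2\rho^l$. For $d\ll N\ll d^2$, \eqref{eq:stairs} gives $\gamma_{\rm NTK}=\alpha\beta(\alpha)/\beta(1)+o(1)$, which is the formula of \cite{BM}. For narrow networks, we can follow the alignment up to the interpolation threshold $N=kd$.

\begin{theorem}\label{thm:narrow}
Let Assumptions \ref{ass:data} and \ref{ass:ntk} hold with $\ell=1$. Suppose that $k=o(d)$, $d=o(N)$, $N\le(1-c)kd$ and $\Sigma\succeq cI$, for some fixed $c>0$. Let $u>0$ solve $k\tr[u\Sigma(I+u\Sigma)^{-1}]=N$. Then the conclusion of Theorem \ref{thm:ntk} holds with $\gamma_{\rm NTK}$ replaced by
\begin{equation}\label{eq:narrow}
\frac{\tr[\Gamma(I+u\Sigma)^{-1}]}{\tr[\Sigma(I+u\Sigma)^{-1}]}\cdot\frac{\beta(\alpha)}{\beta(1)} .
\end{equation}
\end{theorem}

\paragraph{Proof sketch.} Theorem \ref{thm:ntk} follows from the same three steps as Theorem \ref{thm:rf}. A neuron now spreads its contribution over $d$ directions, and the factor in Step 2 becomes $1-o(1)$. For Theorem \ref{thm:narrow}, we show that $H$ and $B$ are close in trace norm to Kronecker products, and we evaluate \eqref{eq:ratio} directly. Both proofs are in Appendix \ref{app:ntk}.

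\paragraph{Discussion.}
The condition $N=o(kd)$ in Theorem \ref{thm:ntk} cannot be relaxed to $N\le\delta kd$, for any fixed $\delta>0$. Take the two-block model with fixed $\alpha\in(0,1)$ and $\Sigma_y=I$. Let $x$ consist of two independent spherical halves, with coordinate variances $1/2$ and $3/2$. If $k=o(d)$ and $N=\delta kd$ with $\delta<1$, then $u$ is a positive constant. By strict concavity of $\sigma\mapsto\sigma/(1+u\sigma)$, the first factor in \eqref{eq:narrow} exceeds $\alpha$ by a constant.

Theorem 2 of \cite{BM} states the value $\alpha\beta(\alpha)/\beta(1)$ under the condition $N>d$. This condition has to be strengthened when $\mu_0'\ne0$. For instance, take spherical blocks, $\alpha=1/2$, $k=d$, $N=2d$ and $\phi'(u)=1+u$. The hypotheses of that theorem hold, and it predicts $1/4$. In \eqref{eq:iso} we have $a_1=a_2=1$ and $r=\sqrt2-1$, so the limit is $1/2-\sqrt2/8$, about $0.323$. The discrepancy comes from the first display in the proof of Lemma E.4 of \cite{BM}, which writes a sum of Kronecker products as a Kronecker product of sums. Our proof does not use that lemma, and it confirms the formula of \cite{BM} when $N/d\to\infty$.

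\section{Conclusions}

At every polynomial sample size, the feature alignment of over-parameterized RF and NTK regression is an explicit function of the activation and of two second moment matrices. Away from the transitions, it depends on the data only through the overlap $\alpha$, and for $\alpha\geq0$ it is at most $\alpha^m+o(1)$ when $d^{m-1}\ll N\ll d^m$. In the ranges of Theorems \ref{thm:rf} and \ref{thm:ntk}, the width affects memorization only through the leave-one-out residual.

Two questions remain open. We give no rate for the $o(1)$ terms. We also do not treat NTK features when $N=\Theta(kd)$ and $k=\Omega(d)$.

{\small
\begin{thebibliography}{99}
\bibitem{adam} R. Adamczak. A note on the Hanson-Wright inequality for random vectors with dependencies. \emph{Electronic Communications in Probability}, 20, 2015.
\bibitem{ansh} M. Anshelevich. Appell polynomials and their relatives. arXiv:math/0311043, 2003.
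\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem{BM} S. Bombari and M. Mondelli. How spurious features are memorized: Precise analysis for random and NTK features. arXiv:2305.12100, 2023. Statement numbers refer to the arXiv version with this title.
\bibitem{BM2} S. Bombari and M. Mondelli. Spurious correlations in high dimensional regression: The roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{The Annals of Statistics}, 52(6), 2024.
\bibitem{DLM} L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. In \emph{NeurIPS}, 2024.
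\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. In \emph{NeurIPS}, 2020.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{The Annals of Statistics}, 49(2), 2021.
\bibitem{GS} F. G\"otze and H. Sambale. Higher order concentration in presence of Poincar\'e-type inequalities. arXiv:1803.05190, 2018.
\bibitem{HLM} H. Hu, Y. M. Lu, and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
\bibitem{leino} K. Leino and M. Fredrikson. Stolen memories: Leveraging model memorization for calibrated white-box membership inference. In \emph{USENIX Security Symposium}, 2020.
\bibitem{LLC} C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. \emph{The Annals of Applied Probability}, 28(2), 2018.
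\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{The Annals of Statistics}, 50(5), 2022.
\bibitem{PWZ} P. Pandit, Z. Wang, and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062, 2024.
\bibitem{xiao} L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.
\bibitem{yang} Y.-Y. Yang, C.-N. Chou, and K. Chaudhuri. Understanding rare spurious correlations in neural networks. In \emph{ICML Workshop on Spurious Correlations, Invariance and Stability}, 2022.
\end{thebibliography}
}

\appendix

\section{Additional notations and remarks}\label{app:notation}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\exp(-\omega(\log^2N))$. We write $Y\approx Y'$ if, for every fixed $\eps>0$, $|Y-Y'|\le\eps$ w.o.p. Such a bound survives a union over the $N$ exchangeable samples. Letting $\eps$ tend to $0$ slowly enough then gives an error $o(1)$ with probability at least $1-\exp(-\log^2N)$.

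In Appendices \ref{app:useful}--\ref{app:ntk}, we write both feature maps as
\[
\varphi(z)=k^{-1/2}e(z)\otimes\psi(Wz),
\]
with $(e(z),\psi)=(1,\phi)$ for RF and $(e(z),\psi)=(z/\sqrt d,\phi')$ for NTK. The rows of $W$ are $w_1,\dots,w_k$. In these appendices, Assumptions \ref{ass:data} and \ref{ass:size} hold, $|\psi(u)|\le L(1+|u|)^q$, and $\log^{4q+2}N=o(k)$. In particular, $\min(d,k)=\omega(\log^2N)$. Concentration of linear functions and Cauchy-Schwarz give
\begin{equation}\label{eq:Gamma}
\opnorm{\Gamma}\le\opnorm{\Sigma}=\cO(1),\qquad\tr\Sigma=d,\qquad|\Gamma_{ii}|\le\Sigma_{ii}\ \text{ in every orthonormal basis}.
\end{equation}

Define $J:\R^p\to L^2(\mathcal P_Z)$ by $J\theta=\varphi(\cdot)^\top\theta$, and let $T=JJ^*$ and $\bar T=\E_WT$. By the Hermite expansion, $\bar T$ is the integral operator with kernel $\sum_la_l(z^\top z'/d)^l$, with $a_l$ as in Theorem \ref{thm:rf} or \ref{thm:ntk}. Let $\Pi$ be the self-adjoint contraction of $L^2(\mathcal P_Z)$ defined by $\langle h,\Pi h\rangle=\E[h(z)h(z^s)]$. Then $H=J^*J$ and $B=J^*\Pi J$. Setting $F_t(T)=T(I+tT)^{-1}$, we have $F_t(T)=J(I+tH)^{-1}J^*$, and therefore
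\begin{equation}\label{eq:push}
\tr[B(I+tH)^{-1}]=\tr[\Pi F_t(T)] .
\end{equation}

The \emph{diagonal pair} $z^s=z$ also satisfies Assumption \ref{ass:data}. For it, $(\Pi,B,\Gamma,\alpha)=(I,H,\Sigma,1)$, while $T$ and $\bar T$ are unchanged. Each result on the numerator of \eqref{eq:ratio} thus gives one on the denominator.

We use the Azuma, McDiarmid, Efron-Stein and Gaussian Poincar\'e inequalities in their standard forms, see, \emph{e.g.}, \cite{BLM}. We also use that $\opnorm{W}\le2(1+\sqrt{k/d})$ with probability at least $1-e^{-(k+d)/2}$. Finally, the Marcinkiewicz-Zygmund inequality states that $\|k^{-1}\sum_{j\le k}Y_j\|_{L^m}\le C\sqrt{m/k}\,\|Y_1\|_{L^m}$ for centered i.i.d.\ variables $Y_j$ and $m\ge2$.

\section{Proof of Lemma \ref{lem:proj}}\label{app:proj}

In this section, constants depend only on $R$. Fix $\delta\in(0,1)$. We take $\eta$ to be a small enough constant times $\delta^2$, and $n$ large in terms of $\delta$ and $R$. We will prove the claim with error $\cO(\delta)$, which suffices. We often use that $|\tr[BY]|\le\tr[HY]$ when $Y\succeq0$.

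Let $Q_j$ be the projector on the orthogonal complement of $\xi_1,\dots,\xi_j$, and let $\E_j$ be the expectation given these vectors. For $s>0$, define
\[
M_j(s)=Q_j(I+sQ_jHQ_j)^{-1}Q_j .
\]
The matrix $M=M_j(s)$ satisfies
\begin{equation}\label{eq:M}
0\preceq M\preceq Q_j,\qquad M^{1/2}HM^{1/2}\preceq I/s,\qquad\partial_sM=-MHM .
\end{equation}
It follows that
\begin{equation}\label{eq:der}
|\partial_s\tr[BM]|\le\tr[(HM)^2]\le R/s,\qquad|\partial^2_s\tr[BM]|\le2\tr[(HM)^3]\le2R/s^2 .
\end{equation}
Also, $M$ is the covariance of a $\mathcal N(0,(I+sH)^{-1})$ vector conditioned to be orthogonal to $\xi_1,\dots,\xi_j$. Conditioning once more gives
\begin{equation}\label{eq:update}
M_{j+1}(s)=M-\frac{M\xi_{j+1}\xi_{j+1}^\top M}{\xi_{j+1}^\top M\xi_{j+1}},
\end{equation}
where the fraction is read as zero if $M\xi_{j+1}=0$. The same update holds for $Q_j$.

\emph{Step 1: The starting point.} Let $v(s)=\tr F_s(H)\le R$. By \eqref{eq:hyp}, $v(t)\ge1/(2R)$ and $t\ge n/(2R)$. Hence $v(s)\ge1/(4R)$ on $[t,2t]$. By Cauchy-Schwarz over the eigenvalues of $H$,
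\[
\frac{\mathrm d}{\mathrm ds}\big(s\,v(s)\big)=\tr[H(I+sH)^{-2}]\in[v(s)^2/R,\;R].
\]
Set $t_0=(1+\delta)t$ and $v_0=v(t_0)$. Integrating from $t$ to $t_0$ and using \eqref{eq:hyp}, we get
\[
t_*:=t_0-n/v_0\in[c\delta n,C\delta n].
\]
Let $\kappa=c_1\delta$, with $c_1$ so small that $|u-v_0|\le\kappa$ implies $u\ge v_0/2$ and $n|1/u-1/v_0|\le t_*/2$.

\emph{Step 2: A martingale.} Define recursively
\[
v_j=\tr[HM_j(t_j)],\qquad t_{j+1}=t_j-1/v_j,
\]
up to the first index $\tau$ such that $|v_\tau-v_0|>\kappa$ or $\tau=n$. For $j\le\tau$, the choice of $\kappa$ gives $|t_j-(t_0-j/v_0)|\le t_*/2$. In particular, $t_j\ge t_*/2$.

Let $j<\tau$, $M=M_j(t_{j+1})$ and $\xi=\xi_{j+1}$. The matrix $M$ is determined by $\xi_1,\dots,\xi_j$. Put $\Delta_j=\xi^\top MBM\xi/\xi^\top M\xi$, so that $|\Delta_j|\le2/t_*$ by \eqref{eq:M}. A Taylor expansion at $t_{j+1}$, together with \eqref{eq:der} and \eqref{eq:update}, gives
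\[
\tr[BM_{j+1}(t_{j+1})]-\tr[BM_j(t_j)]=\frac{\tr[BMHM]}{v_j}-\Delta_j+\cO(t_*^{-2}).
\]
We have $\tr[BMHM]=\E_j[\Delta_j\,\xi^\top M\xi]$. Moreover, $|\tr[HM]-v_j|=\cO(1/t_*)$ by \eqref{eq:der}. Thus \eqref{eq:hyp} yields
\[
\left|\frac{\tr[BMHM]}{v_j}-\E_j\Delta_j\right|\le\frac{2}{t_*v_j}\E_j\left|\xi^\top M\xi-v_j\right|=\cO\Big(\frac{\eta}{t_*}+\frac1{t_*^2}\Big).
\]
Over at most $n$ steps, these errors add up to $\cO(\eta/\delta+1/(\delta^2n))\le\kappa/2$. What remains is the stopped martingale with increments $\E_j\Delta_j-\Delta_j$, which are bounded by $4/t_*$. By Azuma's inequality,
\begin{equation}\label{eq:azuma}
\left|\tr[BM_\tau(t_\tau)]-\tr[BM_0(t_0)]\right|\le\kappa
\end{equation}
with probability at least $1-2e^{-c\delta^4n}$. We apply this both to $B$ and to $H$. For $H$, it says that $|v_\tau-v_0|\le\kappa$, and so $\tau=n$. Then $t_n\le3t_*/2=\cO(\delta n)$. By \eqref{eq:der}, we also have $|\tr[BM_0(t_0)]-\tr[B(I+tH)^{-1}]|\le R\delta$.

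\emph{Step 3: From $M_n(t_n)$ to $Q_n$.} Let $H'=\E[\xi\xi^\top\mathbf 1\{\norm{\xi}_2^2\le2R\}]\preceq H$. If $\norm{\xi}_2^2>2R$, then $\norm{\xi}_2^2\le2(\norm{\xi}_2^2-\tr H)$. Hence $\tr[H-H']\le2\eta$, by \eqref{eq:hyp} with $A=I$. Define
\[
r_j=\tr[(H'Q_j)^2]^{1/2},\qquad D_j=\tr[H'(Q_j-Q_{j+1})]=\frac{\xi_{j+1}^\top Q_jH'Q_j\xi_{j+1}}{\xi_{j+1}^\top Q_j\xi_{j+1}} .
\]
The sequence $r_j$ is non-increasing, $0\le D_j\le r_j$, and $\sum_jD_j\le R$. Restricting to the event $\norm{\xi_{j+1}}_2^2\le2R$ shows that $\E_jD_j\ge r_j^2/(2R)$. Let $u=12R/\sqrt n$. If $r_j\ge u$, convexity gives
\[
e^{-D_j/u}\le1-\frac{D_j}{r_j}\left(1-e^{-r_j/u}\right)\le1-\frac{D_j}{2r_j},
\]
and so $\E_je^{-D_j/u}\le e^{-u/(4R)}$. Therefore
\[
e^{-R/u}\,\PP(r_n\ge u)\le\E\prod_{j=0}^{n-1}\left(e^{-D_j/u}\mathbf 1\{r_j\ge u\}\right)\le e^{-nu/(4R)},
\]
which implies $\PP(r_n\ge u)\le e^{-2\sqrt n}$.

The function $h(\lambda)=\lambda-\lambda/(1+t_n\lambda)$ is $1$-Lipschitz on $[0,\infty)$, and $h(\lambda)\le t_n\lambda^2$. We compare the ordered eigenvalues of $Q_nHQ_n\succeq Q_nH'Q_n$. On the events above,
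\[
|\tr[B(Q_n-M_n(t_n))]|\le\tr h(Q_nHQ_n)\le\tr h(Q_nH'Q_n)+2\eta\le t_nr_n^2+2\eta=\cO(\delta).
\]
Together with Step 2, this proves the claim. The total failure probability is at most $4e^{-c\delta^4n}+e^{-2\sqrt n}\le e^{-\sqrt n}$. \qed

\section{Useful lemmas}\label{app:useful}

Lemma \ref{lem:res} shows that our traces are stable in trace norm. Lemmas \ref{lem:poly}--\ref{lem:inf} evaluate them at infinite width. Lemmas \ref{lem:smooth} and \ref{lem:reduce} connect them to the alignment.

\begin{lemma}\label{lem:res}
Let $S,S'$ be positive semi-definite trace-class operators, and let $t,t'>0$.
\begin{enumerate}
\item[(a)] $\norm{F_t(S)-F_t(S')}_1\le\norm{S-S'}_1$ and $\norm{F_t(S)-F_{t'}(S)}_1\le|\log(t/t')|\tr S$.
\item[(b)] If $-S\preceq Y\preceq S$, then $|\tr[Y(I+tS)^{-1}]-\tr[Y(I+tS')^{-1}]|\le2\norm{S-S'}_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=(I+tS)^{-1}$ and $G'=(I+tS')^{-1}$. Part (a) follows from $F_t(S)-F_t(S')=G(S-S')G'$ and from $|t\,\partial_t(\lambda/(1+t\lambda))|\le\lambda$.

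For (b), let $S''=S+(S'-S)_+$ and $G''=(I+tS'')^{-1}$. Then $S''\succeq S,S'$, so $G-G''$ and $G'-G''$ lie between $0$ and $I$. Since $\tr F_t(S)\le\tr F_t(S'')$,
\[
\tr[S(G-G'')]=\tr F_t(S)-\tr F_t(S'')+\tr[(S''-S)G'']\le\tr[S''-S].
\]
In the same way, $\tr[S'(G'-G'')]\le\tr[S''-S']$. Hence
\[
|\tr[Y(G-G')]|\le\tr[S(G-G'')]+\tr[S(G'-G'')]\le\tr[S''-S]+\tr[S''-S']+\norm{S-S'}_1 .
\]
The two traces on the right add up to $\norm{S-S'}_1$.
\end{proof}

In the next three lemmas, $X=(z,z^s)$, and constants may depend on the degrees involved.

\begin{lemma}\label{lem:poly}
If $P$ is a polynomial of degree at most $l$ on $\R^{2d}$, then
\[
\Var P(X)\le C\sum_{j=1}^l\E\norm{\nabla^jP(X)}_F^2 .
\]
\end{lemma}
\begin{proof}
Call the sum $\sigma^2$, and let $m$ be a median of $P(X)$. Consider the closed set
\[
A=\Big\{u:\ P(u)\le m,\ \ \sum_{j=1}^l\norm{\nabla^jP(u)}_F^2\le4\sigma^2\Big\}.
\]
By Markov's inequality, $\PP(X\in A)\ge1/4$. The distance $\rho$ from $X$ to $A$ is a $1$-Lipschitz function of $X$ that vanishes with probability at least $1/4$. By Assumption \ref{ass:data}, $\E\rho=\cO(1)$, and then each moment of $\rho$ is $\cO(1)$. Taylor's formula at a point of $A$ nearest to $X$ gives $P(X)-m\le2\sigma\sum_{j=1}^l\rho^j/j!$. Thus $\E(P(X)-m)_+^2\le C\sigma^2$. The same argument for $-P$ completes the proof.
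\end{proof}

\begin{lemma}\label{lem:cum}
For each fixed $l\ge2$, the cumulant tensor $\mathcal K_l$ of order $l$ of $X$ satisfies $\norm{\mathcal K_l}_F^2\le Cd$. Moreover, $\Var(z^\top Yz^s)\le C\norm{Y}_F^2$ for every $Y\in\R^{d\times d}$.
\end{lemma}
\begin{proof}
Let $\mathcal K(\lambda)=\log\E e^{\langle\lambda,X\rangle}$. The symmetric Appell tensors $\mathcal A_l(u)$ are defined by
\[
e^{\langle\lambda,u\rangle-\mathcal K(\lambda)}=\sum_{l\ge0}\frac1{l!}\langle\lambda^{\otimes l},\mathcal A_l(u)\rangle .
\]
Their entries are polynomials of degree $l$ in $u$. We have $\mathcal A_0=1$, and $\E\mathcal A_l(X)=0$ for $l\ge1$. For a symmetric tensor $Y$, write $Y_{i_1\dots i_j}$ for the slice with the first $j$ indices fixed. Differentiating the generating function gives $\partial_i\langle Y,\mathcal A_l\rangle=l\langle Y_i,\mathcal A_{l-1}\rangle$. We claim that
\begin{equation}\label{eq:appell}
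\E\langle Y,\mathcal A_l(X)\rangle^2\le C\norm{Y}_F^2 .
\end{equation}
This is clear for $l=0$. For $l\ge1$, Lemma \ref{lem:poly} and induction bound the left side by
\[
C\sum_{j=1}^l\sum_{i_1,\dots,i_j}\E\langle Y_{i_1\dots i_j},\mathcal A_{l-j}(X)\rangle^2\le C'\norm{Y}_F^2 .
\]
By symmetrization, \eqref{eq:appell} holds for all tensors $Y$. Since $\mathcal A_2(X)=XX^\top-\E[XX^\top]$, the variance bound follows.

Next, $\E[X_ie^{\langle\lambda,X\rangle-\mathcal K(\lambda)}]=\partial_i\mathcal K(\lambda)$. Comparing coefficients, the slice $Y=(\mathcal K_l)_i$ equals $\E[X_i\mathcal A_{l-1}(X)]$. By Cauchy-Schwarz, \eqref{eq:appell} and $\E X_i^2=\cO(1)$,
\[
\norm{Y}_F^2=\E[X_i\langle Y,\mathcal A_{l-1}(X)\rangle]\le C\norm{Y}_F .
\]
Each of the $2d$ slices therefore has norm $\cO(1)$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\Sym_l$ be the projector on the symmetric tensors in $(\R^d)^{\otimes l}$. For fixed $l,m\ge0$, let $\mathcal M_{lm}=d^{-(l+m)/2}\,\E[z^{\otimes l}((z^s)^{\otimes m})^\top]$. Then
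\[
\norm{\mathcal M_{ll}-l!\,d^{-l}\,\Gamma^{\otimes l}\Sym_l}_1=\cO(d^{-1/2}),\qquad\norm{\mathcal M_{lm}}_1=\cO(d^{-1/2})\quad\text{for }l\ne m .
\]
\end{lemma}
\begin{proof}
The moment-cumulant formula writes $d^{(l+m)/2}\mathcal M_{lm}$ as a sum over the partitions of $l$ row positions and $m$ column positions. Partitions with a singleton contribute zero, as $\E X=0$. Up to permutations of rows and columns, each other term is a Kronecker product with one factor per block.

A block with $i$ row positions and $j$ column positions gives a $d^i\times d^j$ matrix, which is a flattened sub-array of $\mathcal K_{i+j}$. Its rank is at most $d^{\min(i,j)}$. By Lemma \ref{lem:cum}, its trace norm is $\cO(d^{(\min(i,j)+1)/2})$. This is $\cO(d^{(i+j)/2})$ if $i=j=1$, and $\cO(d^{(i+j-1)/2})$ otherwise.

The trace norm is multiplicative under Kronecker products. So a partition contributes $\cO(d^{(l+m-1)/2})$ unless each of its blocks pairs one row position with one column position. Such pairings exist only if $l=m$, and they sum to $l!\,\Gamma^{\otimes l}\Sym_l$.
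\end{proof}

\begin{lemma}\label{lem:inf}
If $s=\Theta(N)$, then $\tr[\Pi F_s(\bar T)]=\cE_a(\Gamma,s)+o(1)$.
\end{lemma}
\begin{proof}
Fix $D>\ell$. By Lemma \ref{lem:res}(a), setting $a_l=0$ for $l>D$ changes each side by at most $\sum_{l>D}a_l$. As $D$ is arbitrary, we may assume that $a_l=0$ for $l>D$. Then $\bar T$ is the operator of the feature map $\bigoplus_{l\le D}\sqrt{a_l}\,(z/\sqrt d)^{\otimes l}$. Let $\bar H,\bar B$ be the matrices \eqref{eq:HB} of this map. By \eqref{eq:push}, we need to compute $\tr[\bar B(I+s\bar H)^{-1}]$.

Lemma \ref{lem:mom} for the diagonal pair shows that $\bar H$ is within $o(1)$ in trace norm of
\[
\Lambda=\bigoplus_{l\le D}a_l\,l!\,d^{-l}\,\Sigma^{\otimes l}\Sym_l\succeq0 .
\]
We first replace $\bar H$ by $\Lambda$, using Lemma \ref{lem:res}(b). We then apply Lemma \ref{lem:mom} to $\bar B$, whose symmetrization does not affect a trace against a symmetric matrix. Since $\Sym_l$ commutes with $\Sigma^{\otimes l}$, we obtain
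\[
\tr[\Pi F_s(\bar T)]=\sum_{l\le D}\frac{a_l\,l!}{d^l}\tr[\Gamma^{\otimes l}\Sym_lR_l]+o(1),\qquad R_l=\Big(I+\frac{l!\,a_l\,s}{d^l}\Sigma^{\otimes l}\Big)^{-1}.
\]
Work in an eigenbasis of $\Sigma$, where $R_l$ is diagonal with entries in $[0,1]$. Then
\[
l!\tr[\Gamma^{\otimes l}\Sym_lR_l]=\sum_{\pi}\sum_{\mathbf i\in[d]^l}(R_l)_{\mathbf i\mathbf i}\prod_{b=1}^l\Gamma_{i_b\,i_{\pi(b)}},
\]
where $\pi$ runs over the permutations of $[l]$. Bound the entries of $R_l$ by $1$ and take absolute values. The inner sum then factors over the cycles of $\pi$. By \eqref{eq:Gamma}, a fixed point gives at most $d$, and a cycle of length $m\ge2$ gives at most $\norm{\Gamma}_F^m=\cO(d^{m/2})$. So each $\pi$ other than the identity contributes $\cO(d^{l-1})$, and
\[
\tr[\Pi F_s(\bar T)]=\sum_{l\le D}a_l\,d^{-l}\tr[\Gamma^{\otimes l}R_l]+o(1).
\]
For $l<\ell$, \eqref{eq:Gamma} bounds the absolute value of the $l$-th term by $a_ld^{-l}\tr[\Sigma^{\otimes l}R_l]\le d^l/s=o(1)$. For $l>\ell$, we have $\opnorm{R_l-I}=\cO(N/d^l)=o(1)$, so the term is $a_l\alpha^l+o(1)$. The term $l=\ell$ is the first term of \eqref{eq:E}.
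\end{proof}

Let $\rho\sim\mathcal N(0,1)$. For fixed $\zeta\in(0,1)$, choose a bounded Lipschitz function $\psi^0$ with $\E(\psi(\rho)-\psi^0(\rho))^2\le\zeta^2$. A superscript $0$ marks the objects built from $\psi^0$ in place of $\psi$.

\begin{lemma}\label{lem:smooth}
The following hold with a constant $C$ that does not depend on $\zeta$.
\begin{enumerate}
\item[(a)] W.o.p., $\norm{\varphi}_2^2\le C$ and $\|\varphi-\varphi^0\|_2^2\le2\zeta^2$ at $z_1$, at $z_1^s$, and on average over $z\sim\mathcal P_Z$.
\item[(b)] $\|T-T^0\|_1\le C\zeta$ w.o.p., and $\|\bar T-\bar T^0\|_1\le C\zeta$.
\item[(c)] If $\psi$ is bounded and $t>0$ is deterministic, then $\tr[\Pi F_t(T)]\approx\E_W\tr[\Pi F_t(T)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be $\psi$ or $\psi-\psi^0$. Since $\norm{e(z)}_2=1$, each quantity in (a) is an average over $j\le k$ of $\chi^2(w_j^\top z_1)$, $\chi^2(w_j^\top z_1^s)$ or $\E_z\chi^2(w_j^\top z)$. Given the data, these terms are i.i.d.\ with mean $\E\chi^2(\rho)$. Their $L^m$ norm is at most $\|\chi^2(\rho)\|_{L^m}=\cO(m^q)$. Take $m=\log^2N$. By the Marcinkiewicz-Zygmund inequality, the centered average has $L^m$ norm $\cO(\log^{2q+1}N/\sqrt k)=o(1)$. Markov's inequality shows that the average is $\approx\E\chi^2(\rho)$, which gives (a).

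For (b), use $\|T-T^0\|_1\le\|J-J^0\|_F(\|J\|_F+\|J^0\|_F)$, where $\|J\|_F^2=\E_z\|\varphi(z)\|_2^2$ and similarly for $J-J^0$. The first bound follows from (a). The second follows by taking $\E_W$ and applying Cauchy-Schwarz.

For (c), changing one row of $W$ changes $T$ by at most $2\norm{\psi}_\infty^2/k$ in trace norm. By Lemma \ref{lem:res}(a) and McDiarmid's inequality, a deviation of $\eps$ has probability at most $2e^{-c\eps^2k}$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $t,b,h$ be deterministic, with $t=\Theta(N)$ and $th=N(1+o(1))$. Suppose that $\tr[\Pi F_t(T)]\approx b$ and $\tr F_t(T)\approx h$. Then $K$ is invertible w.o.p., and $\max_i|\cF(z_i^s,z_i)-b/h|\approx0$.
\end{lemma}
\begin{proof}
Fix $\eps>0$. Choose $R$ such that $t\le R(N-1)$ and, w.o.p., $\tr H\le R$. Let $\eta$ be given by Lemma \ref{lem:proj}, and choose $\zeta$ small compared with $\min(\eps,\eta)$. Condition on a matrix $W$ for which the following hold: the averaged bounds of Lemma \ref{lem:smooth}(a), $\tr H\le R$, $\opnorm{W}\le2(1+\sqrt{k/d})$, and the two traces are within $\zeta$ of $b$ and $h$. This event has overwhelming probability.

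On the sphere of radius $\sqrt d$, the map $\varphi^0$ is bounded, and its Lipschitz constant is at most
\[
\norm{\psi^0}_\infty/\sqrt d+\norm{\psi^0}_{\rm Lip}\opnorm{W}/\sqrt k=\cO(\min(d,k)^{-1/2}).
\]
For $0\preceq A\preceq I$, let $Y_A$ be either $\varphi(z)^\top A\varphi(z)$ or $\varphi(z^s)^\top A\varphi(z)$. Then $Y_A^0$ extends to an $\cO(\min(d,k)^{-1/2})$-Lipschitz function on $\R^{2d}$. By Assumption \ref{ass:data}, uniformly in $A$,
\begin{equation}\label{eq:quad}
\PP(|Y_A^0-\E Y_A^0|>u)\le2\exp(-c_\zeta u^2\min(d,k)) .
\end{equation}
Cauchy-Schwarz gives $\E|Y_A-Y_A^0|\le C\zeta$. Thus $\E|Y_A-\E Y_A|\le2C\zeta+o(1)\le\eta$, which is the first condition in \eqref{eq:hyp}. The second holds with $n=N-1$, because $|\tr F_t(H)-h|\le\zeta$. By Lemma \ref{lem:proj} and \eqref{eq:push}, w.o.p.,
\[
|\tr[BP_{-1}^\perp]-b|\le\eps+\zeta,\qquad|\tr[HP_{-1}^\perp]-h|\le\eps+\zeta .
\]
The pair $(z_1,z_1^s)$ is independent of $P_{-1}^\perp$, so \eqref{eq:quad} applies to it with $A=P^\perp_{-1}$ and $u=\zeta$. At this pair, $|Y_A-Y_A^0|\le C\zeta$ w.o.p.\ by Lemma \ref{lem:smooth}(a). Hence the numerator and denominator of $\cF(z_1^s,z_1)$ are w.o.p.\ within $\eps+C\zeta\le2\eps$ of $b$ and $h$.

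We have $h=\Theta(1)$ and $|b|\le h+o(1)$, so $\cF(z_1^s,z_1)\approx b/h$. A union bound extends this to all $i$. It also shows that all $N$ denominators are positive w.o.p., in which case the rows of $\Phi$ are linearly independent.
\end{proof}

\section{Proofs for random features}\label{app:rf}

The next lemma compares finite and infinite width. We state it for both models, since the two proofs differ only at the end.

\begin{lemma}\label{lem:width}
Consider RF with $N=\cO(k)$, or NTK with $N=o(kd)$. Let $s=\Theta(N)$ be deterministic, and suppose that $\nu:=1-\frac sp\tr F_s(\bar T)$ is bounded below by a positive constant. Then, with $t=s/\nu$,
\[
\tr[\Pi F_t(T)]\approx\nu\tr[\Pi F_s(\bar T)] .
\]
\end{lemma}
\begin{proof}
Replace $\psi$ by $\psi^0$, keeping $s$ fixed. By Lemmas \ref{lem:res}(a) and \ref{lem:smooth}(b), this changes $\nu$, $\log t$ and, w.o.p., both sides of the claim by at most $C\zeta$. We may therefore assume that $\psi$ is bounded and Lipschitz. By Lemma \ref{lem:smooth}(c), it suffices to compute the expectation of the left side.

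Write $T=\frac1k\sum_{j\le k}U_jU_j^*$, where $(U_j\theta)(z)=\theta^\top e(z)\,\psi(w_j^\top z)$. The operators $U_j$ are i.i.d., $\E[U_jU_j^*]=\bar T$, and $\norm{U_j}_F\le\norm{\psi}_\infty$. Define
\[
T_j=\frac1k\sum_{i\le j}U_iU_i^*+\Big(1-\frac jk\Big)\nu\bar T,\qquad G_j=(I+tT_j)^{-1}.
\]
Then $F_t(T_0)=\nu F_s(\bar T)$ and $F_t(T_j)-F_t(T_0)=(G_0-G_j)/t$. Fix $\delta\in(0,1)$, let $m=\lfloor(1-\delta)k\rfloor$, and set
\[
\epsilon_j=\max_{Y\in\{\Pi/t,\,\bar T\}}\left|\E\tr[Y(G_j-G_0)]\right| .
\]
We have $\norm{T-T_m}_1\le2\norm{\psi}_\infty^2(\delta+1/k)$. By Lemma \ref{lem:res}(a), it is enough to prove that $\epsilon_m=o(1)$ for each fixed $\delta$. From now on, constants may depend on $\delta$.

Let $j<m$, $U=U_{j+1}$ and $G=(G_j^{-1}-\frac sk\bar T)^{-1}$. Then $G$ is independent of $U$, and $G^{-1}\succeq I+\delta s\bar T$. For both choices of $Y$, this gives
\begin{equation}\label{eq:sandwich}
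\|G^{1/2}YG^{1/2}\|_{\rm op}=\cO(1/N).
\end{equation}
Let $S=G^{1/2}\bar TG^{1/2}$, so that $\tr S=\cO(1)$ and $\tr S^2=\cO(1/N)$. We have
\[
G-G_j=G^{1/2}\Big(\frac skS-\frac{s^2}{k^2}S^2\big(I+\tfrac skS\big)^{-1}\Big)G^{1/2}.
\]
Combining this with \eqref{eq:sandwich}, we get
\begin{equation}\label{eq:one}
\tr[Y(G-G_j)]=\frac sk\tr[GYG\bar T]+\cO(k^{-2})=\cO(1/k).
\end{equation}
Also, $\norm{U^*GYGU}_1=\cO(1/N)$ by \eqref{eq:sandwich}. With $V=(I+\frac tkU^*GU)^{-1}$, the Woodbury identity gives
\begin{equation}\label{eq:two}
\tr[Y(G-G_{j+1})]=\frac tk\tr[U^*GYGU\,V]=\cO(1/k).
\end{equation}
Since $s=t\nu$, the main term of \eqref{eq:one} is $\frac tk\E_U\tr[U^*GYGU\,\nu]$. Subtracting \eqref{eq:two} from \eqref{eq:one}, we obtain
\begin{equation}\label{eq:rec}
\epsilon_{j+1}\le\epsilon_j+\frac Ck\E\opnorm{V-\nu I}+\frac C{k^2}.
\end{equation}
We claim that $\E\opnorm{V-\nu I}\le C\epsilon_j+o(1)$, uniformly in $j<m$. Since $\epsilon_0=0$, iterating \eqref{eq:rec} at most $k$ times then gives $\epsilon_m=o(1)$.

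\emph{NTK.} Here $\opnorm{U}^2\le\norm{\psi}_\infty^2\opnorm{\Sigma}/d$. So $\opnorm{V-I}$ and $1-\nu$ are both $\cO(N/(kd))=o(1)$.

\emph{RF.} Here $U$ is an element of $L^2(\mathcal P_Z)$, and $V$ is a scalar. The definition of $\nu$ is equivalent to $1/\nu=1+\frac tk\tr[\bar TG_0]$. As $t=\cO(k)$,
\[
|V-\nu|\le C\left|\langle U,GU\rangle-\tr[\bar TG_0]\right| .
\]
We bound the mean of the right side in three steps.
\begin{itemize}
\item The map $w_{j+1}\mapsto U$ is bounded, and it is $\cO(1)$-Lipschitz because $\opnorm{\Sigma}=\cO(1)$. Given $G$, the variable $\langle U,GU\rangle$ has mean $\tr[\bar TG]$. By the Gaussian Poincar\'e inequality, its variance is $\cO(1/d)$.
\item Deleting one term $\frac tkU_iU_i^*$ from $G^{-1}$ preserves the bound $G^{-1}\succeq I+\delta s\bar T$. As in \eqref{eq:two}, it changes $\tr[\bar TG]$ by $\cO(1/k)$. The Efron-Stein inequality gives $\Var\tr[\bar TG]=\cO(1/k)$.
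\item By \eqref{eq:one}, $|\E\tr[\bar TG]-\tr[\bar TG_0]|\le\epsilon_j+\cO(1/k)$.
\end{itemize}
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rf}]
Take $s=s_*=\Theta(N)$. Lemma \ref{lem:inf} for the diagonal pair gives $s\tr F_s(\bar T)=N(1+o(1))$. Hence $\nu=1-N/p+o(1)$, which is bounded away from zero. Let $t=s/\nu=\Theta(N)$. Apply Lemmas \ref{lem:width} and \ref{lem:inf} to $(z,z^s)$ and to the diagonal pair. They give
\[
\tr[\Pi F_t(T)]\approx\nu\,\cE_a(\Gamma,s_*)=:b,\qquad\tr F_t(T)\approx\nu\,\cE_a(\Sigma,s_*)=:h .
\]
By \eqref{eq:gamma}, $th=N$ and $b/h=\gamma(a)$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Proofs for NTK features}\label{app:ntk}

\begin{proof}[Proof of Theorem \ref{thm:ntk}]
The kernel of $\bar T$ is $\rho\sum_l(\mu_l')^2\rho^l$ with $\rho=z^\top z'/d$, so its coefficients are the $a_l$ of the statement. Lemmas \ref{lem:inf}, \ref{lem:reduce} and \ref{lem:width} all cover NTK features. The proof of Theorem \ref{thm:rf} therefore applies, with $p=kd$ and $\nu=1-o(1)$.
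\end{proof}

\begin{lemma}\label{lem:narrow}
Consider NTK features with $k=o(d)$, $d=o(N)$ and $N\le kd$. For deterministic $t=\Theta(N)$,
\[
\tr[\Pi F_t(T)]\approx\frac{\beta(\alpha)}{d}\tr\Big[\Gamma\Big(I+\frac{t\beta(1)}{kd}\Sigma\Big)^{-1}\Big].
\]
\end{lemma}
\begin{proof}
Replacing $\psi$ by $\psi^0$ changes $\beta$ by at most $C\zeta$, uniformly on $[-1,1]$. Since $t=\cO(kd)$, the right side changes by at most $C\zeta$. So does the left side w.o.p., by Lemmas \ref{lem:res}(a) and \ref{lem:smooth}(b). We may thus assume that $\psi$ is bounded and Lipschitz. By Lemma \ref{lem:smooth}(c), it suffices to prove the claim in expectation over $W$.

Let $B'=\E[\varphi(z)\varphi(z^s)^\top]$ and $\Psi_{ij}=\E[\psi(w_i^\top z)\psi(w_j^\top z^s)]$, with expectations over $(z,z^s)$. The $d\times d$ block of $kd\,B'-\Gamma\otimes\Psi$ that belongs to the neurons $i,j$ is
\[
\Xi_{ij}=\E\left[(z(z^s)^\top-\Gamma)\,\psi(w_i^\top z)\,\psi(w_j^\top z^s)\right].
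\]
For any matrix $Y$, Lemma \ref{lem:cum} gives $\langle Y,\Xi_{ij}\rangle\le\norm{\psi}_\infty^2\Var(z^\top Yz^s)^{1/2}\le C\norm{Y}_F$. Thus $\norm{\Xi_{ij}}_F=\cO(1)$. There are $k^2$ blocks and the rank is at most $kd$, so
\begin{equation}\label{eq:kron}
\norm{kd\,B'-\Gamma\otimes\Psi}_1=\cO(k\sqrt{kd})=o(kd).
\end{equation}

Next, let $\tilde\psi=\psi-\mu_0'$ and $m_i=\E_z\tilde\psi(w_i^\top z)$. Define $\tilde\Psi$ as $\Psi$, with $\tilde\psi$ in place of $\psi$. Then
\[
\Psi=(\mu_0')^2\mathbf 1\mathbf 1^\top+\mu_0'(m\mathbf 1^\top+\mathbf 1m^\top)+\tilde\Psi .
\]
Let $(\bar z,\bar z^s)$ be an independent copy of $(z,z^s)$. We have $|\beta(\rho)|\le\beta(1)|\rho|$ and $\E(z^\top\bar z)^2=\tr\Sigma^2=\cO(d)$. Hence, for $i\ne j$,
\[
\E_Wm_i^2=\E\,\beta\Big(\frac{z^\top\bar z}d\Big)=o(1),\qquad\E_W\tilde\Psi_{ij}^2=\E\Big[\beta\Big(\frac{z^\top\bar z}d\Big)\beta\Big(\frac{(z^s)^\top\bar z^s}d\Big)\Big]=\cO(1/d).
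\]
The entry $\tilde\Psi_{ii}$ is an $\cO(1)$-Lipschitz function of $w_i$, so its variance is $\cO(1/d)$. Its mean is $\E\,\beta(z^\top z^s/d)=\beta(\alpha)+o(1)$, because $\Var(z^\top z^s)=\cO(d)$ and $\beta$ is uniformly continuous. Therefore
\[
\E_W\|\tilde\Psi-\beta(\alpha)I\|_F^2=\cO(k^2/d)+o(k)=o(k).
\]
It follows that $\tilde\Psi-\beta(\alpha)I$ and $m\mathbf 1^\top$ have expected trace norm $o(k)$. Together with \eqref{eq:kron} and $\norm{\Gamma}_1=\cO(d)$, this gives
\[
\E_W\Big\|B'-\frac1{kd}\,\Gamma\otimes\left((\mu_0')^2\mathbf 1\mathbf 1^\top+\beta(\alpha)I\right)\Big\|_1=o(1).
\]
The diagonal pair gives the same estimate for $H$, with $(\Sigma,1)$ in place of $(\Gamma,\alpha)$. In \eqref{eq:push}, we replace first $H$, by Lemma \ref{lem:res}(b), and then $B$ by these Kronecker products. The resulting trace splits along $\mathbf 1$ and $\mathbf 1^\perp$. By \eqref{eq:Gamma} and $|\beta(\alpha)|\le\beta(1)$, the direction $\mathbf 1$ contributes at most $d/t=o(1)$ in absolute value. The other $k-1$ directions contribute $1-1/k$ times the right side of the claim.
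\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
As $N\le kd=o(d^2)$, Assumption \ref{ass:size} holds with $\ell=1$. The conditions $\Sigma\succeq cI$ and $N\le(1-c)kd$ imply that $u$ exists, is unique and is $\cO(1)$. Its defining equation then gives $u=\Theta(N/(kd))$. Hence $t=ukd/\beta(1)$ is $\Theta(N)$. Lemma \ref{lem:narrow}, applied to $(z,z^s)$ and to the diagonal pair, gives
\[
\tr[\Pi F_t(T)]\approx\frac{\beta(\alpha)}d\tr[\Gamma(I+u\Sigma)^{-1}]=:b,\qquad\tr F_t(T)\approx\frac{\beta(1)}d\tr[\Sigma(I+u\Sigma)^{-1}]=:h .
\]
By the definition of $u$, $th=N$. The ratio $b/h$ equals \eqref{eq:narrow}, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
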